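# A Note on Preemptive Mean Flow-Time Scheduling for Parallel Machines with Two Release Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellenguez-Morineau, Chrobak, Dürr and Prot proved that $P|\mathit{pmtn},r_j|\sum C_j$ is strongly NP-hard. They replaced a flawed reduction that had three release times by a correct one that has unboundedly many. We ask how many release times are really needed, and we show that two are enough when the number $m$ of machines is part of the input. We also show that an instance with $N$ jobs and $\rho$ distinct release times can be solved with $N^{O(m\rho)}$ linear programs, hence in polynomial time when $m$ and $\rho$ are both fixed. For $\rho=2$, the exponent $O(m)$ is optimal under the Exponential Time Hypothesis, even for unary input.

## 1 Introduction

The papers [3, 4] deal with the following problem. There are $m$ identical machines and $N$ jobs. Job $j$ becomes available at an integer time $r_j\ge0$ and has a positive integer length $p_j$. A job may be interrupted finitely many times and resumed on any machine. At any moment, a machine works on at most one job and a job occupies at most one machine. The *cost* of a schedule is the sum $\sum C_j$ of the completion times. We seek a schedule of minimum cost, which is the same as one of minimum mean flow time. We write $\rho$ for the number of distinct release times.

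The standard name of this problem is $P|\mathit{pmtn},r_j|\sum C_j$. It is polynomial for $m=1$ [2] and for $\rho=1$ [5, 13]. It is also polynomial when all lengths are equal [3] and, more generally, when no job is shorter than a job released before it [16]. It is NP-hard for $m=2$ [7], and strongly NP-hard when $m$ is part of the input [4]; see also [9] for hardness of approximating the flow time. The survey [14] proposes the number of distinct lengths as a parameter. To our knowledge, the complexity was not known for any fixed $\rho\ge2$.

This gap is exposed by the history of the strong NP-hardness result. The reduction in [3] had $\rho=3$. It was refuted in [4], essentially because McNaughton's rule fills a release-free interval without solving any packing problem. The corrected reduction prevents this with long streams of unit jobs, released at consecutive times. One might suspect that such streams are unavoidable, and that the problem is easy for bounded $\rho$.

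We show that the problem is strongly NP-hard already for $\rho=2$. Section 2 recalls two standard tools, Section 3 gives the main construction, and Section 4 derives the hardness result. In Section 5 we give an algorithm that is polynomial for fixed $m$ and $\rho$. Thus, unless P = NP, upper bounds on $m$ and $\rho$ make the problem polynomial exactly when $m=1$, or $\rho=1$, or both are bounded. In Section 6 we reuse the construction to show that, for $\rho=2$, the exponent of this algorithm is optimal up to a constant factor under the Exponential Time Hypothesis (ETH).

## 2 Two Standard Tools

We use *McNaughton's rule* [13]: pieces of distinct jobs fit into an interval of length $x$ on $i$ machines if each has length at most $x$ and their total length is at most $ix$. The two lemmas below are variants of arguments from [3, 12, 16].

An *event order* is a list of the $\rho$ release times and the $N$ jobs, in which the release times increase and each job comes after its own release time. A schedule *follows* it if replacing each job by its completion time gives a non-decreasing list.

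**Lemma 1.** *Given an event order followed by some schedule, one linear program of polynomial size yields a schedule with rational endpoints that costs no more than any schedule following this order.*

*Proof.* Introduce a variable $C_j$ for each job and require the list to be non-decreasing. For each gap between consecutive entries, introduce a variable for the amount of each job executed in the gap. This amount is zero unless the gap lies between $r_j$ and $C_j$ in the list. Require that the amounts of job $j$ add up to $p_j$, and impose McNaughton's conditions in each gap. Minimize $\sum C_j$.

Every schedule following the order gives a feasible solution whose value is its cost. Conversely, McNaughton's rule turns a rational optimal solution into a schedule of no greater cost. ∎

There are finitely many event orders. So, for some positive integer $q$, there is an optimal schedule made of *slots* $[i/q,(i+1)/q)$. Number the jobs in non-decreasing order of length, with ties broken in any way. For a given schedule, write $j\prec k$ if $(C_j,j)$ is lexicographically smaller than $(C_k,k)$.

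**Lemma 2.** *Some optimal schedule made of slots has the following properties.*

*(a) If $j<k$ and both jobs are released by the time either of them starts, then $C_j\le C_k$.*

*(b) Suppose that $j\prec k$, and that $k$ runs in a slot in which $j$ is already released but does not run. Then $k$ runs in every later slot in which $j$ runs.*

*Proof.* Among the optimal schedules made of slots, take one that maximizes $\sum_j jC_j$. Keeping its completion times fixed, maximize $\sum_j \mathrm{rank}(j)\,\Sigma_j$. Here $\mathrm{rank}(j)$ is the position of $j$ in $\prec$, and $\Sigma_j$ is the sum of the starting times of its slots.

(a) Suppose that $C_j>C_k$, and consider the slots in which exactly one of the two jobs runs. Job $k$ owns at least as many of them as $j$. Move all these units of $j$ into such slots of $k$, and give the remaining slots to $k$. Now $j$ ends by the old $C_k$, and $k$ ends by the old $C_j$. By optimality, the two completion times have been exchanged. This increases $\sum_j jC_j$, a contradiction.

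(b) Otherwise, exchange the earlier unit of $k$ with a later unit of $j$ that runs without $k$. Since $C_j\le C_k$, no completion time increases, so by optimality none changes. The second sum increases, a contradiction. ∎

## 3 A Construction with Two Release Times

Our instances have release times $0$ and $R$. As in [3, 4], the late jobs penalize work left unfinished. Here they also have a second role: they make the penalty for a long job a concave function of its unfinished part. This creates discrete choices.

The intended schedule executes short jobs in rounds, one job per machine in each round. There are $n$ *selector* machines, each of which chooses a round after which it switches to a long job. The choices shift the boundaries between the rounds, and so change the short jobs received by the other machines, called *test* machines. These have just enough room before $R$ to check the choices.

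We describe the construction in general terms, since it will be used twice. A *template* consists of:

- positive integers $d,D,n$, and integers $0=h_0<h_1<\dots<h_n=H$;
- for each $k=1,\dots,n$, a convex integer-valued function $\pi_k$ on $\{h_{k-1},\dots,h_k\}$;
- positive integers $p_1\le\dots\le p_a$;
- integers $t_1,\dots,t_d$.

Let $m=dD+n$. Let $P(j)=p_1+\dots+p_j$, with $P(j)=0$ for $j\le0$. A *choice* is an integer vector $e=(e_1,\dots,e_n)$ with $h_{k-1}\le e_k\le h_k$. It determines the sets $E_i=\{k:e_k<i\}$ and the *boundaries*
$$J_H=a,\qquad J_{i-1}=J_i-(m-|E_i|)\quad(i=H,\dots,0).$$
*Round* $i$ consists of the positive indices in $(J_{i-1},J_i]$. Note that $J_i-J_{i-1}\ge dD$. For $\mu=0,\dots,d$, define
$$\Psi_\mu(e)=\sum_{k=1}^n\pi_k(e_k)+\sum_{i=0}^{H-1}P(J_i+\mu D)-D\sum_{\nu=1}^{\mu}t_\nu .$$

From the template we build an instance with $m$ machines, using the values
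$$\theta_i=\pi_k(i)-\pi_k(i-1)\quad\text{for }h_{k-1}<i\le h_k,$$
$$R=P(a)+\max_\mu|t_\mu|,\qquad G=2R+\max_i|\theta_i|.$$
There are four kinds of jobs.

- **S-jobs.** These are $a$ short jobs of lengths $p_1,\dots,p_a$, released at time $0$.
- **T-jobs.** For each $\mu=1,\dots,d$ there is a group of $D$ jobs of length $R-t_\mu$, released at time $0$.
- **L-jobs.** For each $k=1,\dots,n$ there is a long job $L_k$ of length $R+kG$, released at time $0$.
- **B-jobs.** For each $i=0,\dots,H$ there is a batch of $m$ jobs of length $\beta_i$, released at time $R$. Here $\beta_0=2R$, and $\beta_i=kG+\theta_i$ for $h_{k-1}<i\le h_k$.

The unary size of the instance is polynomial in the unary size of the template. Let $\mathrm{Opt}$ denote its optimal cost.

**Theorem 1.** *One can compute in polynomial time an integer $K$ such that:*

*(a) if a choice $e$ satisfies $0\le J_0\le n$ and $\Psi_0(e)=\dots=\Psi_d(e)$, then $\mathrm{Opt}\le K+\Psi_0(e)$;*

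*(b) some choice $e$ satisfies $\mathrm{Opt}\ge K+\Psi_\mu(e)$ for all $\mu=0,\dots,d$.*

We prove the two parts in turn, after accounting for what happens after time $R$.

The T-jobs have lengths in $[p_a,2R]$, and the L-jobs and B-jobs have lengths at least $2R$. So we can number the S-jobs $1,\dots,a$ and the T-jobs $a+1,\dots,a'$, where $a'=a+dD$.

Given a schedule, let $c_j=\min(C_j,R)$. Let $y_j$ be the amount of job $j$ executed before $R$, and let $q_j$ be the amount that remains. Put $s_k=R-y_{L_k}\in[0,R]$.

**Lemma 3.** *There is an integer $K_0$, computable in polynomial time, such that every schedule has cost at least*
$$K_0+\sum_{j=1}^{a'}\bigl(c_j+(H+2)q_j\bigr)+\sum_{k=1}^n\ \min_{h_{k-1}\le w\le h_k}\bigl[(H+1-w)s_k+\pi_k(w)\bigr],\tag{1}$$
*where $w$ ranges over integers. Equality holds if all S-jobs and T-jobs end by time $R$ and the remaining work is scheduled optimally.*

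*Proof.* We have $C_j=c_j+(C_j-R)^+$, and $c_j=R$ for all L-jobs and B-jobs.

For simultaneously released jobs of lengths $z_1\ge z_2\ge\cdots$, the minimum total flow time is $\sum_i\lceil i/m\rceil z_i$, with or without preemption [5, 13]. This equals
$$\int_0^\infty\Phi(|\{i:z_i>z\}|)\,dz,\qquad\text{where }\Phi(u)=\sum_{i=1}^u\lceil i/m\rceil .$$
Apply this at time $R$. Let $b(z)$ count the batches with $\beta_i>z$, and let $u(z)$ count the jobs with $r_j=0$ and $q_j>z$. We have $\Phi(mb+u)\ge\Phi(mb)+(b+1)u$, with equality for $u\le m$. Integrating gives
$$\sum_j(C_j-R)^+\ge\int_0^\infty\Phi(mb(z))\,dz+\sum_{j:\,r_j=0}f(q_j),\qquad f(q)=q+\sum_{i=0}^H\min(q,\beta_i).$$
Under the last assumption of the lemma we have $u(z)\le n\le m$, so equality holds.

For $j\le a'$ we have $q_j\le2R\le\beta_i$ for all $i$. Hence $f(q_j)=(H+2)q_j$.

The remainder of $L_k$ is $kG+s_k$. By the choice of $G$, it is at least $\beta_i$ for $i\le h_{k-1}$, and at most $\beta_i$ for $i>h_k$. So, up to an additive constant, $f(kG+s_k)$ equals
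$$(H+1-h_k)s_k+\sum_{h_{k-1}<i\le h_k}\min(s_k,\theta_i).$$
Since $\pi_k$ is convex, these $\theta_i$ are non-decreasing, and those below $s_k$ form an initial segment. The expression therefore equals $\min_w[(H+1-w)s_k+\pi_k(w)]-\pi_k(h_{k-1})$. Collecting all constants into $K_0$ gives (1). ∎

We set
$$K=K_0+2P(a)+D\sum_{\nu=1}^d(R-t_\nu).$$

**Proof of (a).** Divide the machines into $n$ selectors and $dD$ test machines. Divide the test machines into $d$ consecutive groups of size $D$.

Put the $J_0\le n$ jobs of round $0$ on distinct selectors. In each round $i=1,\dots,H$, put the first $dD$ jobs on the test machines, in order. Put the other $n-|E_i|$ jobs on the selectors $k$ with $e_k\ge i$, one on each. Every machine executes its S-jobs consecutively from time $0$, and so finishes them by $P(a)\le R$. Selector $k$ then executes $L_k$ until time $R$. Thus $s_k$ is its total load of S-jobs.

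The S-jobs of test group $\mu$ have total length
$$\sum_{i=0}^{H-1}\bigl[P(J_i+\mu D)-P(J_i+(\mu-1)D)\bigr]=\Psi_\mu(e)-\Psi_{\mu-1}(e)+Dt_\mu=Dt_\mu .$$
So the group has exactly $D(R-t_\mu)$ units of idle time before $R$. Cut $[0,R)$ at the times when its machines become idle. In a piece of length $x$ with $i$ idle machines, use McNaughton's rule to give $ix/D\le x$ units to each T-job of group $\mu$. All T-jobs then end by time $R$. From time $R$ on, schedule optimally.

It remains to bound (1), in which we take $w=e_k$. The completion times of the T-jobs sum to at most $dDR$. This is $D\sum_\nu(R-t_\nu)$ plus the total length of the S-jobs on the test machines.

Consider an S-job of round $i$. On a test machine, its length is counted in $H+1-i$ completion times of S-jobs, and once more in the bound for the T-jobs. On selector $k$, it is counted in $e_k+1-i$ completion times, and $H+1-e_k$ times through $s_k$. In both cases its coefficient is $H+2-i$. Finally,
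$$\sum_{i=0}^H(H+2-i)\bigl(P(J_i)-P(J_{i-1})\bigr)=\sum_{i=0}^{H-1}P(J_i)+2P(a),$$
because $J_{-1}\le0$. Hence the cost is at most $K+\Psi_0(e)$.

**Proof of (b).** Take the optimal schedule of Lemma 2, so that $c_1\le\dots\le c_{a'}$. Put $c_j=y_j=0$ for $j\le0$. We need a capacity bound of a familiar kind (compare [10]).

**Lemma 4.** *Let $u\le a'$. Let $Z$ be a set of at most $m$ jobs released at time $0$, none of them among $1,\dots,u$. Then*
$$\sum_{u-m+|Z|<j\le u}c_j+\sum_{j\in Z}(R-y_j)\ \ge\ \sum_{j\le u}y_j .$$

*Proof.* Let $A=\{1,\dots,u\}\cup Z$. At a time $t<R$, at most $\min(m,|\{j\in A:c_j>t\}|)$ machines work on $A$. By integration, $\sum_{j\in A}y_j$ is at most the sum of the $m$ largest values $c_j$ with $j\in A$ (of all of them, if $|A|<m$). Raising $c_j$ to $R$ for $j\in Z$ bounds this sum by $|Z|R+\sum_{u-m+|Z|<j\le u}c_j$. ∎

Let $e_k$ attain the $k$-th minimum in (1). Identify $E_i$ with the set of jobs $\{L_k:e_k<i\}$. Fix $\mu$, and apply Lemma 4 once for each $i=0,\dots,H+1$, as follows.

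| $i$ | $u$ | $Z$ | indices in the first sum |
|---|---|---|---|
| $0,\dots,H-1$ | $J_i+\mu D$ | $E_i$ | $(J_{i-1}+\mu D,\ J_i+\mu D]$ |
| $H$ | $a$ | $E_H$ and the T-jobs of groups $1,\dots,\mu$ | $(J_{H-1}+\mu D,\ a]$ |
| $H+1$ | $a'$ | $E_{H+1}$, that is, all L-jobs | $(a,\ a']$ |

Substitute $y_j=p_j-q_j$ for the S-jobs and T-jobs. In particular, a T-job of group $\nu$ has $R-y_j=t_\nu+q_j$.

Now add the $H+2$ inequalities. The index ranges are disjoint. Each $s_k$ occurs $H+1-e_k$ times. Each $q_j$ occurs at most once per inequality. Therefore
$$\sum_{j=1}^{a'}\bigl(c_j+(H+2)q_j\bigr)+\sum_k(H+1-e_k)s_k\ \ge\ \sum_{i=0}^{H-1}P(J_i+\mu D)-D\sum_{\nu=1}^{\mu}t_\nu+2P(a)+D\sum_{\nu=1}^d(R-t_\nu).$$
Adding $K_0+\sum_k\pi_k(e_k)$ to both sides and using Lemma 3, we get $\mathrm{Opt}\ge K+\Psi_\mu(e)$. The choice $e$ does not depend on $\mu$, so Theorem 1 is proved.

## 4 A Proof of Strong NP-Hardness

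We reduce from Exact Cover. Given sets $U_1,\dots,U_n\subseteq\{1,\dots,d\}$, the question is whether some subfamily covers every element exactly once.

We may assume that the elements have positive, polynomially bounded integer weights such that the total weights $\omega_k$ of the sets $U_k$ satisfy
$$\omega_k\ge\omega_{k-1}+2\quad(k=1,\dots,n),\qquad\text{where }\omega_0=0.\tag{2}$$
Indeed, start from Exact Cover by 3-Sets, which is NP-complete [8], and give its elements weight $1$. Add to the $i$-th triple a new element of weight $5i$, and add the singleton of this element to the family. The answer does not change, and the set weights, in increasing order, are $5,8,10,13,\dots$

Let $\Omega$ be the total weight of all elements. Let $\chi_k(\mu)$ be $1$ if $\mu\in U_k$ and $0$ otherwise, with $\chi_0(\mu)=\chi_k(0)=0$. For $0\le i<n$ and $0\le\mu\le d$, put
$$z(i,\mu)=n\bigl[(i+1)\Lambda+\mu(\omega_{i+1}-\omega_i)+\chi_{i+1}(\mu)-\chi_i(\mu)\bigr],\qquad\Lambda=d\omega_n+1 .$$
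By (2) and the choice of $\Lambda$, these numbers are positive and non-decreasing in the lexicographic order of $(i,\mu)$.

The template uses the given $d$ and $n$, with $D=H=n$ and $h_k=k$. Its other data are as follows.

- **Lengths.** The sequence $p_1,\dots,p_a$ consists of blocks $i=0,\dots,n-1$. Block $i$ has $n$ copies of each of $z(i,0),\dots,z(i,d-1)$, followed by $n-i$ copies of $z(i,d)$. Let $A_i$ be the number of terms before block $i$, and let $A_n=a$.
- **Functions.** We set $\pi_k(k)=0$ and $\pi_k(k-1)=-n\bigl(\Lambda k(k+1)/2+\omega_k\bigr)$. A function on two points is convex.
- **Targets.** Let $Q_\mu=\sum_{i=0}^{n-1}P(A_i+\mu n)$, which is a multiple of $n$. The integers $t_\mu$ are defined by
$$n(t_1+\dots+t_\mu)=Q_\mu-Q_0+n(\mu\Omega+1)\qquad(\mu=1,\dots,d).$$

All these numbers are polynomially bounded, so the resulting instance can be written in unary in polynomial time.

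**Theorem 2.** *An exact cover exists if and only if $\mathrm{Opt}\le K+Q_0-n\Omega$. Consequently, with $m$ part of the input, $P|\mathit{pmtn},r_j|\sum C_j$ is strongly NP-hard on instances with two release times.*

*Proof.* Encode a choice by the bits $x_k=k-e_k$, and say that it *selects* $U_k$ if $x_k=1$. Then $|E_i|=i-1+x_i$ for $1\le i\le n$. It follows that
$$J_i=A_i+o_i,\qquad\text{where }o_i=x_{i+1}+\dots+x_n\le n-i .$$
In particular, $0\le J_0\le n$.

The $o_i$ terms that follow position $A_i+\mu n$ all equal $z(i,\mu)$. Hence
$$\sum_{i=0}^{n-1}P(J_i+\mu n)=Q_\mu+\sum_kx_k\sum_{i<k}z(i,\mu)=Q_\mu+n\sum_kx_k\Bigl(\Lambda\frac{k(k+1)}2+\mu\omega_k+\chi_k(\mu)\Bigr).$$
Let $\omega=\sum_kx_k\omega_k$, and let $\mathrm{cov}(\mu)$ be the number of selected sets that contain $\mu$. Substituting into the definition of $\Psi_\mu$, we obtain
$$\Psi_0(e)=Q_0-n\Omega-n(\omega-\Omega),\tag{3}$$
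$$\Psi_\mu(e)=Q_0-n\Omega+n\bigl[(\mu-1)(\omega-\Omega)+\mathrm{cov}(\mu)-1\bigr]\qquad(\mu\ge1).\tag{4}$$

$(\Rightarrow)$ Select an exact cover. Then $\omega=\Omega$ and $\mathrm{cov}(\mu)=1$ for all $\mu\ge1$. Every $\Psi_\mu(e)$ equals $Q_0-n\Omega$, and Theorem 1(a) applies.

$(\Leftarrow)$ By Theorem 1(b), some choice has $\Psi_\mu(e)\le Q_0-n\Omega$ for all $\mu$. From (3) we get $\omega\ge\Omega$. Then (4) gives $\mathrm{cov}(\mu)\le1$ for all $\mu\ge1$. The selected sets are thus disjoint, and their total weight is at least $\Omega$. Since all weights are positive, they cover every element. ∎

## 5 An Algorithm for Few Machines and Few Release Times

Let $\tau_1<\dots<\tau_\rho$ be the release times, and let $\tau_{\rho+1}=\infty$. We call $[\tau_h,\tau_{h+1})$ the $h$-th *period*. A job is *split* if it runs in more than one period. Fix the optimal schedule of Lemma 2. We first show that it has few split jobs.

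**Lemma 5.** *For each $h<\rho$, fewer than $4m$ jobs run in period $h$ and complete after $\tau_{h+1}$.*

*Proof.* Let $Y$ be the set of these jobs. All of them are released by time $\tau_h$. For $j\prec k$ in $Y$, say that $k$ *overtakes* $j$ if $k$ runs without $j$ in some slot of period $h$. By Lemma 2(b), $k$ then runs in the last slot of $j$. So each job is overtaken by at most $m-1$ others.

Suppose that $|Y|>2m$, and let $Y_0$ consist of the first $2m$ jobs of $Y$ in the order $\prec$. Each $k\in Y\setminus Y_0$ runs in some slot of the period, together with at most $m-1$ other jobs. It therefore overtakes at least $m+1$ jobs of $Y_0$. Counting pairs gives
$$(|Y|-2m)(m+1)\le2m(m-1),$$
and so $|Y|<4m$. ∎

**Theorem 3.** *An instance with $N\ge2$ jobs, $m$ machines and $\rho$ release times can be solved with $N^{O(m\rho)}$ linear programs of polynomial size. For fixed $m$ and $\rho$, the running time is polynomial in the binary size of the input.*

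*Proof.* By Lemma 1, it is enough to generate $N^{O(m\rho)}$ event orders, one of which is followed by the fixed optimal schedule.

By Lemma 5, at most $4m\rho$ jobs are split. Guess this set. Guess also the number $n_h$ of non-split jobs executed in each period $h$.

Consider the non-split jobs that are released by $\tau_h$ and not executed in an earlier period. None of them starts before $\tau_h$, so by Lemma 2(a) they complete in the order of their indices. Those executed in period $h$ are therefore the first $n_h$ of them. By induction on $h$, the guesses determine an event order on the release times and the non-split jobs.

Finally, guess where to insert each split job. The total number of guesses is at most $(N+1)^{4m\rho+\rho}(2N+1)^{4m\rho}$. ∎

## 6 A Matching Lower Bound for Two Release Times

For $\rho=2$, the exponent in Theorem 3 is $O(m)$. To show that it cannot be improved, we need a template with few selectors, each having many options.

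In the Vector Sum problem there are $\ell$ lists. List $g$ contains vectors $v_{g,1},\dots,v_{g,Z}\in\mathbb Z^\delta$, whose entries have absolute value at most $V$, where $V\ge1$. The question is whether one can pick one vector from each list so that the sum is zero.

**Lemma 6.** *From an instance of Vector Sum one can compute, in time polynomial in $\ell,\delta,Z,V$, a collection of unary scheduling instances with cost bounds. Each has two release times and $m=2\ell+2\delta$ machines. The answer is positive if and only if one of these instances has a schedule within its bound.*

*Proof.* Set $d=2\delta$, $D=1$, $n=2\ell$, $W=2Zm$ and $h_k=kW/2$, so that $H=\ell W$. We also use the values
$$b_g=m-2g+1,\qquad A_g=W(b_1+\dots+b_g),\qquad a=A_\ell,$$
$$\Lambda=4V,\qquad M=W^2+\Lambda Wa^2,\qquad\Gamma=4(\ell M+1).$$
Note that $d+1\le b_g\le m-1$ for $1\le g\le\ell$, and $A_0=0$.

*Choices.* Write $e_{2g-1}=(g-1)W+u_g$ and $e_{2g}=gW-u'_g$, where $0\le u_g,u'_g\le W/2$. Among the rounds $i=(g-1)W+1,\dots,gW$, the width $J_i-J_{i-1}$ is $b_g+1$ in the first $u_g$, is $b_g-1$ in the last $u'_g$, and is $b_g$ in the others.

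Call a choice *regular* if for every $g$ we have $u_g=u'_g=z_gb_g$ with $z_g\in\{1,\dots,Z\}$. Such a choice represents the vectors $v_{g,z_g}$. Its boundaries are
$$J_{(g-1)W+x}=A_{g-1}+b_gx+\min(x,u_g,W-x)\qquad(0\le x\le W).\tag{5}$$
In particular, $J_0=0$.

For a regular choice put
$$\alpha_g(z_g)=\sum_{x=0}^{W-1}\min(x,u_g,W-x),\qquad\gamma_g(z_g)=\Lambda\sum_{x=0}^{W-1}J_{(g-1)W+x}^2 .$$
By (5), these numbers depend only on $g$ and $z_g$, and $\alpha_g(z_g)+\gamma_g(z_g)\le M$. Let $\alpha(e)=\sum_g\alpha_g(z_g)\le\ell W^2$.

*Lengths.* For $z=1,\dots,Z$, let *cell* $(g,z)$ be the interval of length $b_g(b_g+1)$ that begins at $A_{g-1}+(z-1)b_g(b_g+1)$. These cells lie within $[A_{g-1},A_g]$. At offset $b_g+2\nu$ in cell $(g,z)$, for $\nu=1,\dots,\delta$, let the function $\varepsilon$ take the value $v_{g,z}[\nu]-v_{g,z-1}[\nu]$, where $v_{g,0}=0$. At all other integers let $\varepsilon=0$.

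Define $P=P_0+P_1$ by
$$P_0(j)=2\Gamma\sum_{g=0}^{\ell-1}(j-A_g)^+,\qquad P_1(j)=\Lambda(j^+)^2+\varepsilon(j).$$
Since $|\varepsilon|\le2V$, the function $P_1$ is non-negative, and its second differences at $j\ge1$ are at least $2\Lambda-8V=0$. Hence the lengths $p_j=P(j)-P(j-1)$, for $1\le j\le a$, are positive and non-decreasing.

*Functions.* For $(g-1)W\le i<gW$, let $\sigma_i=(2g-1)\Gamma$ if $i=(g-1)W$, and $\sigma_i=2g\Gamma$ otherwise. Put $F(w)=\sum_{i=0}^{H-1}\sigma_i\max(w,i)$ and $\pi_k=F+\eta_k$, where $\eta_{2g}=0$ and
$$\eta_{2g-1}\bigl((g-1)W+u\bigr)=\begin{cases}-\alpha_g(z)-\gamma_g(z)&\text{if }u=zb_g\text{ with }z\in\{1,\dots,Z\},\\ \Gamma/4&\text{otherwise.}\end{cases}$$
For $0<w<H$, the second difference of $F$ at $w$ is $\sigma_w\ge\Gamma$. As $|\eta_k|\le\Gamma/4$, each $\pi_k$ is convex.

*The value of $\Psi_0$.* For $(g-1)W\le i<gW$, let $\lambda_i(j)=P_0(A_{g-1})+\sigma_i(j-A_{g-1})$. The convex function $P_0$ has slope $2(g-1)\Gamma$ just before $A_{g-1}$, and slope $2g\Gamma$ on $[A_{g-1},A_g]$. So $P_0\ge\lambda_i$ everywhere. For $i=(g-1)W$, the difference at $j$ is at least $\Gamma|j-A_{g-1}|$.

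Every choice satisfies $J_i=a-(H-i)m+\sum_k(H-\max(e_k,i))$. Therefore the number $Q=\sum_{i=0}^{H-1}\lambda_i(J_i)+\sum_kF(e_k)$ does not depend on the choice, and
$$\Psi_0(e)=Q+\sum_{i=0}^{H-1}\bigl(P_0(J_i)-\lambda_i(J_i)\bigr)+\sum_{i=0}^{H-1}P_1(J_i)+\sum_k\eta_k(e_k).\tag{6}$$

Suppose that $e$ is not regular. If $u_g\ne u'_g$ for some $g$, then $J_{(g-1)W}\ne A_{g-1}$ for the largest such $g$, and the first sum in (6) is at least $\Gamma$. Otherwise some $\eta_k(e_k)$ equals $\Gamma/4$. In both cases
$$\Psi_0(e)\ge Q+\Gamma/4-\ell M>Q .$$

Now let $e$ be regular. By (5) and the inequality $W-u_g\ge Z(b_g+1)$, the offsets of the boundaries in cell $(g,z)$ are the multiples of $b_g+1$ if $z\le z_g$, and the multiples of $b_g$ if $z>z_g$. We have $b_g+2\le b_g+2\nu<2b_g$ and $d<b_g$. So the position at offset $b_g+2\nu$ has exactly one representation as $J_i+\mu$ with $0\le\mu\le d$. In it,
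$$\mu=2\nu-1\ \text{ if }z\le z_g,\qquad\mu=2\nu\ \text{ if }z>z_g.\tag{7}$$
In particular, $\varepsilon(J_i)=0$ for all $i$. The first sum in (6) vanishes, and we obtain $\Psi_0(e)=Q-\alpha(e)$.

*Targets.* For a regular choice, let $\phi_{2\nu-1}(e)=\sum_gv_{g,z_g}[\nu]$ and $\phi_{2\nu}(e)=-\phi_{2\nu-1}(e)$. We claim that, for $\mu=1,\dots,d$,
$$\sum_{i=0}^{H-1}\bigl(P(J_i+\mu)-P(J_i)\bigr)=Q_\mu+2\Lambda\mu\,\alpha(e)+\phi_\mu(e),$$
where $Q_\mu$ is the same for all regular choices. There are three contributions to check.

- For $(g-1)W\le i<gW$, both $J_i$ and $J_i+\mu$ lie in $[A_{g-1},A_g]$, where $P_0$ is linear. So $P_0$ contributes a constant.
- The quadratic term contributes $\Lambda(2\mu\sum_iJ_i+H\mu^2)$. By (5), $\sum_iJ_i$ is $\alpha(e)$ plus a constant.
- By (7), the values of $\varepsilon$ telescope. They add up to $\sum_gv_{g,z_g}[\nu]$ for $\mu=2\nu-1$, and to $\sum_g(v_{g,Z}[\nu]-v_{g,z_g}[\nu])$ for $\mu=2\nu$.

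This proves the claim, and $Q_\mu$ can be computed from any one regular choice.

For each $\Omega\in\{0,\dots,\ell W^2\}$, complete the template by setting $t_1+\dots+t_\mu=Q_\mu+2\Lambda\mu\Omega$. Output the corresponding instance with the bound $K+Q-\Omega$. All numbers are polynomially bounded. For regular choices and $\mu\ge1$,
$$\Psi_\mu(e)=Q-\Omega+(2\Lambda\mu-1)(\alpha(e)-\Omega)+\phi_\mu(e).\tag{8}$$

$(\Rightarrow)$ Let $e$ represent vectors with sum zero, and take $\Omega=\alpha(e)$. Every $\Psi_\mu(e)$ equals $Q-\Omega$, and Theorem 1(a) applies.

$(\Leftarrow)$ Suppose that the bound is met for some $\Omega$. By Theorem 1(b), some choice has $\Psi_\mu(e)\le Q-\Omega$ for all $\mu$. The case $\mu=0$ shows that $e$ is regular and that $\alpha(e)\ge\Omega$. By (8), $\phi_\mu(e)\le0$ for all $\mu\ge1$. Since $\phi_{2\nu}=-\phi_{2\nu-1}$, the represented vectors have sum zero. ∎

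**Theorem 4.** *Consider instances of $P|\mathit{pmtn},r_j|\sum C_j$ with two release times, and let $I$ denote their size in unary. Let $f$ be any computable function.*

*(a) Unless FPT = W[1], they cannot be solved in time $f(m)\,I^{O(1)}$.*

*(b) Unless ETH fails, they cannot be solved in time $f(m)\,I^{o(m)}$.*

*Proof.* We combine Lemma 6 with two standard encodings (compare [1, 15]). Lists of unequal sizes are padded by repeating vectors.

(a) Multicolored Clique with $q\ge3$ colors is W[1]-hard with parameter $q$ [6]. Make one list for each pair of colors, with one vector for each edge between these colors. For each color, $q-2$ equations say that its $q-1$ lists pick the same vertex of that color. Each equation is one coordinate, to which one list contributes the number of its vertex and another list contributes the negated number of its vertex. Zero sums correspond to cliques, and $m=O(q^2)$.

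(b) By the sparsification lemma [11] and the linear-size reduction of [17], ETH implies that for some $\gamma>0$, 1-in-3-SAT with $s$ clauses cannot be solved in time $O(2^{\gamma s})$.

Fix $\ell$. Divide the variables into $\ell$ groups of size at most $\lceil3s/\ell\rceil$, and the clauses into $\delta=\ell$ groups of size at most $\lceil s/\ell\rceil$. List $g$ has one vector for each assignment to the $g$-th group of variables. Coordinate $\nu$ of this vector has one base-4 digit for each clause of group $\nu$, equal to the number of its literals that the assignment makes true. No carries occur when one vector from each list is added. Subtract from every vector of the first list the vector whose digits are all $1$. Zero sums now correspond to solutions.

We have $m=4\ell$ and $Z,V\le2^{O(1+s/\ell)}$. An algorithm as in (b) would therefore decide the formula in time $O(2^{s\cdot o(\ell)/\ell})$, where the constant in $O(\cdot)$ depends only on $\ell$. For large enough $\ell$ this is $O(2^{\gamma s})$, a contradiction. ∎
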